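\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[titletoc,title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newcommand{\target}{\tilde{IP}_2}
\newcommand{\hist}{\mathcal{F}}

\title{Synchronizing a Fixed Lead-time Module with Make-to-Order Production: A Short Proof that Myopic Ordering is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A manufacturer that makes one module to order and buys a second module at a fixed lead-time wants the two to reach assembly together. Meijer, van Jaarsveld and de Kok showed that, under linear holding and waiting costs, a myopic base-stock policy for the second module minimizes average costs. We give a shorter proof. A classical queueing identity expresses the myopic target for the total number of modules ordered as a non-decreasing function of total demand and total production. Neither total ever falls, so the target never requires an order to be undone. This remark replaces the four coupling arguments of the original proof. It covers both original models: an $M/M/1$ production queue, and discrete time with i.i.d.\ demand--capacity pairs and finite expected lead-time production. In both, the myopic policy minimizes the expected cost at every point in time, from every initial state.
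\end{abstract}

\section{Introduction}

Manufacturers of high-tech equipment commonly build the customer-specific part of a product themselves and buy other parts from suppliers. The two flows obey different clocks. A supplier delivers a fixed time after an order is placed, while in-house completion times depend on a queue. A purchased module that comes early has to be stored, and one that comes late holds up a finished module and its customer.

\citet{meijer2021} study this problem for a product with two modules: $m_1$ is made to order, and $m_2$ is bought with lead-time $L$. At each moment, their myopic policy targets the inventory position of $m_2$ that minimizes the expected linear holding and waiting cost one lead-time later. Their main result is that this policy minimizes average costs, both when $m_1$ is produced in an $M/M/1$ queue and in a discrete time model with i.i.d.\ demands and capacities.

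The whole difficulty is to show that the targets can be followed without negative orders. The original proof compares two copies of the queue, event by event, to show that an extra customer does not lower the target. A second comparison shows that the target rises by at most one. The two bounds are then checked against the transitions of the system, and both comparisons are repeated for discrete time. This takes four couplings with ten cases in total, and it is the only earlier proof we know.

We count cumulatively instead. If $A(t)$ is total demand and $M_1(t)$ is total production up to time $t$, then
\[
    M_1(t+L)=\min\{M_1(t)+U,\ A(t)+V\},
\]
where the pair $(U,V)$ is independent of the past and has a fixed distribution. The myopic target for the total supply of $m_2$ is a quantile of the right-hand side. Since $M_1(t)$ and $A(t)$ never decrease, neither does that quantile, and so no negative order is ever needed. There is no second queue and no case distinction, and one proof serves both models. The two bounds on the target are no longer needed for optimality, and they follow from the same identity in one line.

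Earlier work is discussed in \S\ref{sec:literature}. The continuous time results are stated in \S\ref{sec:continuous} and the discrete time results in \S\ref{sec:discrete}. We close with \S\ref{sec:conclusion}, and the Appendix contains the proofs.

\section{Literature Review}\label{sec:literature}

Optimal policies for assembly systems were obtained by \citet{rosling1989} for fixed lead-times and by \citet{benjaafar2006} for capacitated production of the components. The model with one supply stream of each kind, the myopic policy, its monotonicity and its optimality are due to \citet{meijer2021}. Our proof draws on two older lines of work.

The first concerns myopic inventory policies. The principle that myopic targets are optimal whenever they remain attainable goes back to \citet{veinott1965}. It is the last step of the proof of \citet{meijer2021}, and of ours. \citet{muharremoglu2008} analyze inventory systems by pairing each unit with the customer who will use it. With that approach, \citet{martinez2010} give general conditions under which it is optimal to order a unit once the probability that it is needed within the lead-time exceeds a threshold. Our cumulative target can be read as a rule of this kind.

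The second concerns sample paths of queues. The identity above is the solution of the recursion of \citet{lindley1952}, also known as the Skorokhod reflection formula, written for the output of the queue. Such expressions are standard in network calculus \citep{leboudec2001}. \citet[\S3.1]{kella2021} use the reflection formula to show that the content of a queue is non-decreasing in its initial content, with slope at most one. That is the queue-length counterpart of the two bounds on the target.

Our contribution is to apply this classical identity to the cumulative order target, which makes attainability immediate. We prove the identity below, and none of the cited results is used as a step in our proofs.

\section{Continuous Time Model}\label{sec:continuous}

We use the model of \citet{meijer2021}, with the notation in Table~\ref{tab:notation}. Customers arrive in a Poisson process with rate $\lambda$. Each requires a module $m_1$, made by a single server with exponential production times of rate $\mu$. Module $m_2$ can be ordered at any time and is delivered $L$ time units later. A finished $m_1$ and a delivered $m_2$ leave for assembly as soon as both are present. The initial state is arbitrary, with any units in transit due by time $L$.

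\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\hline
$A(t)$ & customer orders received by time $t$, including those in the queue at time $0$\\
$K(t)$ & production capacity offered during $(0,t]$\\
$M_1(t)$ & modules $m_1$ finished during $(0,t]$\\
$I_1^P(t)$ & orders in the production queue, equal to $A(t)-M_1(t)$\\
$I_1(t),\ I_2(t)$ & stocks of finished $m_1$ and of delivered $m_2$\\
$IP_2(t)$ & inventory position: $I_2(t)-I_1(t)$ plus the units of $m_2$ in transit\\
$y_0$ & inventory position at time $0$, before ordering\\
$Y(t)$ & $y_0$ plus the units of $m_2$ ordered during $[0,t]$, equal to $IP_2(t)+M_1(t)$\\
$h_1,\ h_2,\ b$ & holding cost rates of $m_1$ and $m_2$, and customer waiting cost rate\\
\hline
\end{tabular}
\end{table}

As usual, we generate production by a Poisson process $K$ with rate $\mu$, independent of the arrivals. A jump of $K$ finishes a module if an order is present and is lost otherwise. Thus $M_1$ changes only at the jump times $s$ of $(A,K)$, where
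\begin{equation}\label{eq:recursion}
    M_1(s)=\min\{M_1(s-)+K(s)-K(s-),\ A(s)\}.
\end{equation}
Let $\hist_t$ be the history of $(A,K)$ up to time $t$, together with any independent randomization. A \emph{policy} is a non-decreasing, integer-valued process $Y\ge y_0$ adapted to this history.

Following \citet{meijer2021}, we treat the costs of orders in the queue and in final assembly as exogenous. The cost rate to be minimized is then $\tilde C(t)=(b+h_1)I_1(t)+h_2I_2(t)$, where $b+h_1>0$ and $h_2>0$. The orders delivered by time $t+L$ are those placed by time $t$, so $I_2(t+L)-I_1(t+L)=Y(t)-M_1(t+L)$. At most one of the two stocks is positive, and therefore
\begin{equation}\label{eq:cost}
    \tilde C(t+L)=g\bigl(Y(t)-M_1(t+L)\bigr),\qquad g(x)=h_2x^++(b+h_1)(-x)^+.
\end{equation}
Costs before time $L$ do not depend on the policy.

\subsection{Inventory policy for module $m_2$}

The \emph{myopic target} at time $t$ is the smallest integer $x$ that minimizes
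\begin{equation}\label{eq:myopic}
    E\bigl[g\bigl(x-(M_1(t+L)-M_1(t))\bigr)\,\big|\,\hist_t\bigr].
\end{equation}
The \emph{myopic policy} orders up to this target whenever $IP_2(t)$ is below it, and otherwise orders nothing.

Minimizing \eqref{eq:myopic} is a newsvendor problem. For an integer-valued random variable $X$, put
\[
    q(X)=\min\{y\in\mathbb Z: P(X\le y)\ge CF\},\qquad CF=\frac{b+h_1}{b+h_1+h_2}.
\]
Clearly $q(X+k)=q(X)+k$ for integers $k$, and $X\le X'$ implies $q(X)\le q(X')$. If $X$ has a finite mean, then
\[
    E[g(y+1-X)]-E[g(y-X)]=(b+h_1+h_2)\bigl(P(X\le y)-CF\bigr),
\]
which is negative exactly when $y<q(X)$. This gives the following standard fact.

\begin{observation}\label{obs:newsvendor}
For integer-valued $X$ with finite mean, $q(X)$ is the smallest minimizer of $E[g(y-X)]$ over the integers, and $\max\{y_0,q(X)\}$ is a minimizer over the integers $y\ge y_0$.
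\end{observation}

To apply this we need the distribution of future production. Define
\[
    U_t=K(t+L)-K(t),\qquad V_t=\min_{t\le s\le t+L}\{A(s)-A(t)+K(t+L)-K(s)\}.
\]
Here $U_t$ is the capacity offered during the lead-time, and $V_t$ is what would be produced in that time starting from an empty queue. The pair is determined by the increments of $(A,K)$ after time $t$. It is therefore independent of $\hist_t$ and has the same distribution for every $t$. We write $(U,V)$ for a pair with this distribution. Note that $0\le V\le U$, so $V$ has a finite mean.

\begin{lemma}\label{lem:identity}
For every $t\ge0$, we have $M_1(t+L)=\min\{M_1(t)+U_t,\ A(t)+V_t\}$.
\end{lemma}

The lemma yields an explicit target, and with it Theorems~1 and~2 of \citet{meijer2021}.

\begin{theorem}\label{thm:monotonicity}
The myopic target depends only on the queue length $i=I_1^P(t)$. It equals $\target(i)=q(\min\{U,i+V\})$ and satisfies $0\le\target(i+1)-\target(i)\le1$.
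\end{theorem}

The next result contains their main theorem, Theorem~3. Its proof uses the formula for the target, but not the two inequalities.

\begin{theorem}\label{thm:optimality}
For every initial state and every $t\ge0$, the myopic policy minimizes $E[\tilde C(t)]$ over all policies. Hence it minimizes the expected total cost over any finite horizon, the expected discounted cost, and the average cost $\limsup_{T\to\infty}\frac1T\int_0^TE[\tilde C(t)]\,dt$. If $y_0\le\target(I_1^P(0))$, it keeps the inventory position exactly on target at all times.
\end{theorem}

The choice of the smallest minimizer is only a convention. A note after the proof shows that ordering up to any minimizer of \eqref{eq:myopic} is optimal.

\subsection{Computing $\target(i)$}

By Theorem~\ref{thm:monotonicity}, the single distribution of $(U,V)$ determines the targets for all queue lengths. Only finitely many of them need to be computed. Indeed, if $i\ge q(U)$, then
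\[
    \min\{U,q(U)\}\le\min\{U,i+V\}\le U.
\]
Both outer terms have quantile $q(U)$, so $\target(i)=q(U)$.

For example, take $\mu=1$, $L=4$ and $CF=0.9$. Then $U$ is Poisson with mean $4$, so $P(U\le6)\approx0.889$, $P(U\le7)\approx0.949$ and $q(U)=7$. This is the level at which the targets in Table~2 of \citet{meijer2021} settle.

\section{Discrete Time Model}\label{sec:discrete}

Now let $t=0,1,2,\dots$, and let $L$ be a positive integer. Period $t\ge1$ brings demand $D_t$ and capacity $C_t$, and a queue of length $i$ at its start leads to production $\min\{i+D_t,C_t\}$. The pairs $(D_t,C_t)$ are i.i.d.\ with non-negative integer entries. Capacity may be constant, and it may be correlated with demand in the same period. Orders for $m_2$ are placed at the end of a period, and costs are again given by \eqref{eq:cost}.

Put $A(t)=I_1^P(0)+D_1+\dots+D_t$ and $K(t)=C_1+\dots+C_t$. Define $U_t$ and $V_t$ as before, with $s$ ranging over the integers. We assume that expected lead-time production is finite, that is, $E[V]<\infty$. This holds if demand or capacity has a finite mean. If it fails, every policy has infinite expected cost in each period from $L$ onwards, so there is nothing to optimize.

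\begin{theorem}\label{thm:discrete}
In this model, Lemma~\ref{lem:identity} and Theorems~\ref{thm:monotonicity} and~\ref{thm:optimality} remain true, with sums over periods in place of integrals.
\end{theorem}

This contains Theorems~4, 5 and~6 of \citet{meijer2021}.

\section{Discussion and Conclusion}\label{sec:conclusion}

The target inventory position moves both up and down as the queue evolves, which is why it is not obvious that it can be tracked. The target for total supply moves only up, because it is a non-decreasing function of two counters. In both models of \citet{meijer2021}, this is all that is needed for the myopic policy to be optimal at every point in time. Neither a stable queue nor a particular starting inventory is required.

The argument does rely on the stationary, independent increments of demand and capacity. With general production times or Markov-modulated demand, the distribution of future production depends on more than the two counters, and we make no claim about those models.

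\begin{thebibliography}{9}

\bibitem[Benjaafar and ElHafsi(2006)]{benjaafar2006}
Benjaafar, S. and M. ElHafsi (2006). Production and inventory control of a single product assemble-to-order system with multiple customer classes. \emph{Management Science} 52(12), 1896--1912.

\bibitem[Kella and Mandjes(2021)]{kella2021}
Kella, O. and M. Mandjes (2021). From reflected L\'evy processes to stochastically monotone Markov processes via generalized inverses and supermodularity. arXiv:2008.04194.

\bibitem[Le~Boudec and Thiran(2001)]{leboudec2001}
Le~Boudec, J.-Y. and P. Thiran (2001). \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}. Lecture Notes in Computer Science 2050, Springer.

\bibitem[Lindley(1952)]{lindley1952}
Lindley, D.~V. (1952). The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society} 48(2), 277--289.

\bibitem[Mart\'inez-de-Alb\'eniz and Lago(2010)]{martinez2010}
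Mart\'inez-de-Alb\'eniz, V. and A. Lago (2010). Myopic inventory policies using individual customer arrival information. \emph{Manufacturing \& Service Operations Management} 12(4), 663--672.

\bibitem[Meijer et~al.(2021)]{meijer2021}
Meijer, M.~S., W. van Jaarsveld and A.~G. de Kok (2021). Synchronization in a two-supplier assembly system: Combining a fixed lead-time module with capacitated make-to-order production. arXiv:2105.08991.

\bibitem[Muharremoglu and Tsitsiklis(2008)]{muharremoglu2008}
Muharremoglu, A. and J.~N. Tsitsiklis (2008). A single-unit decomposition approach to multiechelon inventory systems. \emph{Operations Research} 56(5), 1089--1103.

\bibitem[Rosling(1989)]{rosling1989}
Rosling, K. (1989). Optimal inventory policies for assembly systems under random demands. \emph{Operations Research} 37(4), 565--579.

\bibitem[Veinott(1965)]{veinott1965}
Veinott, A.~F., Jr. (1965). Optimal policy for a multi-product, dynamic, nonstationary inventory problem. \emph{Management Science} 12(3), 206--222. Correction in 16(7), 518.

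\end{thebibliography}

\begin{appendices}
\section{Proofs}

\paragraph{Proof of Lemma~\ref{lem:identity}}
\begin{proof}
Subtracting $K(s)$ from \eqref{eq:recursion} gives $(M_1-K)(s)=\min\{(M_1-K)(s-),\,(A-K)(s)\}$. So $M_1-K$ is a running minimum:
\[
    (M_1-K)(t+L)=\min\Bigl\{(M_1-K)(t),\ \min_{t\le s\le t+L}(A-K)(s)\Bigr\}.
\]
Including $s=t$ changes nothing, because $M_1\le A$. Now add $K(t+L)$ to both sides.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:monotonicity}}
\begin{proof}
By Lemma~\ref{lem:identity}, given $\hist_t$, the production $M_1(t+L)-M_1(t)$ is distributed as $J(i)=\min\{U,i+V\}$ with $i=I_1^P(t)$. The target is thus $q(J(i))$, by Observation~\ref{obs:newsvendor}. The inequalities follow by applying $q$ to $J(i)\le J(i+1)\le J(i)+1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:optimality}}
\begin{proof}
Let $z(a,m)=q(\min\{m+U,a+V\})$, which is non-decreasing in both $a$ and $m$. The myopic policy raises $Y(t)$, whenever it is lower, to
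\[
    Z(t)=M_1(t)+\target(I_1^P(t))=z(A(t),M_1(t)).
\]
Since $A$ and $M_1$ never decrease, neither does $Z$. The myopic policy is therefore $Y^*(t)=\max\{y_0,Z(t)\}$. In particular, $Y^*=Z$ if $y_0\le Z(0)$.

By Lemma~\ref{lem:identity}, $Z(t)$ is the quantile $q$ of the conditional distribution of $M_1(t+L)$ given $\hist_t$. For any policy, $Y(t)$ is $\hist_t$-measurable and at least $y_0$, so Observation~\ref{obs:newsvendor} gives
\[
    E\bigl[g(Y^*(t)-M_1(t+L))\,\big|\,\hist_t\bigr]\le E\bigl[g(Y(t)-M_1(t+L))\,\big|\,\hist_t\bigr].
\]
Take expectations and use \eqref{eq:cost}: the myopic policy minimizes $E[\tilde C(t+L)]$ for every $t\ge0$. Earlier costs are the same for all policies. Integrating over time gives the remaining claims.
\end{proof}

\noindent\emph{Note on ties.} The largest minimizer of \eqref{eq:myopic} is obtained by writing $>$ for $\ge$ in the definition of $q$. Its cumulative version $Z^+(t)$ is non-decreasing for the same reason as $Z(t)$. However ties are broken, the largest cumulative target prescribed up to time $t$ therefore lies in $[Z(t),Z^+(t)]$. It is thus itself a minimizer at time $t$, and can replace $Z(t)$ in the formula for $Y^*(t)$ and in the last inequality.

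\paragraph{Proof of Theorem~\ref{thm:discrete}}
\begin{proof}
We have
\[
    M_1(s)=M_1(s-1)+\min\{I_1^P(s-1)+D_s,\,C_s\}=\min\{M_1(s-1)+C_s,\,A(s)\},
\]
which is \eqref{eq:recursion} with $s-$ read as $s-1$. The increments of $(A,K)$ are stationary and independent, and $E[V]<\infty$. The proofs above use no other property of the production process, so they apply as written.
\end{proof}

\end{appendices}
\end{document}
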